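# Getting Near the Global Minimum with Sums of Hinge Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Breiman asked whether one can consistently get near the global minimum when fitting a sum of $K$ hinge functions by least squares. We show that one can, for every log-concave design and every response with a bounded fourth moment. The fit is itself a sum of $K$ hinge functions, and its error is at most $1+\gamma$ times the global minimum, plus $\epsilon$. The design density is unknown, no model is assumed for the response, and the competing hinges are unrestricted. For fixed $K$ and $\gamma$, the computation is polynomial in the dimension and quasi-polynomial in $1/\epsilon$. It is polynomial in both if the competing hinges are separated. The method extends to classification and to ReLU networks of any fixed architecture.**

***Index Terms*—Hinge functions, global optimization, agnostic learning, ReLU networks, log-concave distributions.**

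## I. Introduction

A *hinge function* on $\mathbb R^M$ is the maximum or the minimum of two affine functions. A sum of $K$ of them has the form

$$g(x)=\ell_0(x)+\sum_{i=1}^K\sigma_i|\ell_i(x)|, \tag{1.1}$$

with the $\ell_i$ affine and $\sigma_i=\pm1$. Call this class $H_K$. Its members are the ReLU networks with $K$ hidden units and a linear term. Given independent copies $(x_1,y_1),\dots,(x_N,y_N)$ of $(x,y)$, write $E_N$ for the sample average and put

$$\mathrm{PE}(g)=E(y-g(x))^2,\qquad \mathrm{MRSS}(g)=E_N(y-g(x))^2 .$$

Breiman [3] introduced these sums, together with a fast local method for fitting them. He noted that a badly behaved response can lead the method to a poor fit. The last of his four closing questions asks for a way to consistently get near the global minimum.

Some assumption is needed, since exact fitting of arbitrary data is NP-hard even with two ReLUs [15]. We put the assumption on the design: $x$ has a log-concave density. This covers normal designs, uniform designs on convex bodies, and the exponential and uniform designs of Breiman's hinge finding experiments. For all of these we compute $\hat g\in H_K$ with

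$$\mathrm{PE}(\hat g)\le(1+\gamma)\inf_{g\in H_K}\mathrm{PE}(g)+\epsilon, \tag{1.2}$$

and likewise for MRSS. The power of $M$ in the running time depends on $K$ and $\gamma$, but not on $\epsilon$.

The idea is as follows. A good fit depends on $x$ only through $Wx$, where $W$ has $K+1$ rows. Keep an estimate $A$ of $W$, and slice the data by the values of $Ax$ and $y$. Suppose that in some slice the low-order moments of the missing part $(W-A)x$ differ from their overall values. An isoperimetric inequality shows that only a few directions can be responsible, and one of them improves $A$. Suppose instead that no slice shows a difference. Then the missing part can be replaced by a constant and absorbed into the intercepts. The main point is that this replacement costs only a *factor* $1+\gamma$, however small the error is and however steep the hinges are.

Section II states the results and Section III gives the procedures. Section IV treats classification and deeper networks. Section V has concluding remarks. The proofs are in Appendix A, and Appendix B deals with sampling and operation counts.

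For Breiman's iteration, see Pucar and Sjöberg [21] and Ghosh *et al.* [14]. The exact minimization of Arora *et al.* [1] takes time exponential in $M$. Kane, Klivans, and Meka [17] use moment matching to get additive guarantees for functions of halfspaces under log-concave designs. Their predictor lies outside the class, and their power of $M$ grows with $1/\epsilon$.

Bounds like (1.2) are known for one halfspace under spherical or normal designs [6], [12], and for one ReLU with a predictor outside the class [9]. For other single-unit results see [16], [25]. Polynomial dependence on the number of units has recently been obtained for positive combinations of ReLUs [8] and for max-affine models with normal noise [26].

The closest methods are those of Chen, Klivans, and Meka [5] and Diakonikolas *et al.* [10], [11]. They grow a subspace from conditional moments when $x$ is normal, and we take the slicing scheme from them. Absorbing the missing part into an intercept is the device of [12] for one halfspace and normal $x$. These arguments use the independence of orthogonal projections of $x$, which is not available here. We know of no earlier guarantee (1.2), with a power of $M$ free of $\epsilon$, for general sums of two or more hinges, even when $x$ is normal.

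## II. Near-Optimal Fits

Throughout, $x$ has an unknown log-concave density, $Ey^4\le1$, $0<\gamma<1$, and $0<\epsilon<0.1$. For a function or random variable, $\|\cdot\|$ is the $L^2$ norm. For a matrix or tensor it is the Frobenius norm.

### A. Arbitrary Hinges

*Theorem 1:* For each $K$ and $\gamma$ there are a constant $C$ and a procedure with the following property. Given $N\ge(M/\epsilon)^C$ observations, it uses at most $N^C\exp((\log 1/\epsilon)^C)$ operations and returns $\hat g\in H_K$. With probability at least $1-\epsilon$,

$$\mathrm{PE}(\hat g)\le(1+\gamma)\inf_{H_K}\mathrm{PE}+\epsilon,\qquad
\mathrm{MRSS}(\hat g)\le(1+\gamma)\inf_{H_K}\mathrm{MRSS}+\epsilon .$$

There is no bound on the coefficients in these infima. They include steps and thin spikes made from nearly coincident hinges, and hinges far out in the tails.

The power of $M$ should not be expected to stay bounded as $\gamma\to0$. Taking $\gamma=\epsilon$ gives an additive guarantee, for which there are cryptographic lower bounds already with one ReLU and normal $x$ [13].

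### B. Separated Hinges

Call $\ell_1,\dots,\ell_K$ *$\rho$-separated* if each of the events

$$\{\ell_i>0\},\quad\{\ell_i<0\},\quad\{\ell_i\ell_j>0\},\quad\{\ell_i\ell_j<0\}\qquad(i\ne j)$$

has probability at least $\rho$. The first two conditions keep hinges away from the edge of the data, as Breiman's program does. The others say that different hinges split the data differently. Let $H_K^\rho$ consist of the sums (1.1) with at most $K$ hinges, these being $\rho$-separated. Put $f(x)=E(y\mid x)$.

*Theorem 2:* For each $K,\gamma,\rho$ there are a constant $C$ and a procedure with the following property. Given $N\ge(M/\epsilon)^C$ observations, it uses at most $N^C$ operations and returns $\hat g\in H_K$. With probability at least $1-\epsilon$,

$$\|f-\hat g\|^2\le(1+\gamma)\inf_{g\in H_K^\rho}\|f-g\|^2+\epsilon .$$

Here the computation is polynomial in $M$ and $1/\epsilon$. Also, $\gamma$ multiplies only the approximation error and not the noise variance.

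## III. Searching for the Hinges

From now on $C$ and $c$ are positive constants that may change from line to line. They depend only on the fixed parameters, never on $M$, $\epsilon$, or the distribution. It is enough to prove the theorems with $C\epsilon$ in place of $\epsilon$.

### A. Preparing the Data

Call a log-concave law *standard* if its mean has length at most 1 and its covariance lies between $I/2$ and $2I$. Appendix B shows that we may assume $x$ is standard, $|y|\le1$, and

$$|(E_N-E)[1_S\,q(x,y)]|\le\zeta=(\epsilon/M)^C \tag{3.1}$$

for all monomials $q$ of bounded degree and all sets $S$ defined by a bounded number of linear inequalities in $(x,y)$. These bounds, and the exponent in $\zeta$, may be any constants we choose. The rest of the argument is deterministic.

Put $k=K+1$ and

$$\Phi_\sigma(t)=t_0+\sum_{i=1}^K\sigma_i|t_i|,\qquad g_{A,b}(x)=L\,\Phi_\sigma(Ax+b),$$

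where $A$ is $k\times M$ and $L\ge1$ is a scale factor.

### B. Finding Directions

Both procedures rest on the fact that any one variable $\phi$ is associated with only a few directions in $x$-space.

*Lemma 1:* Let $x$ be standard, $B\ge1$, and $0<\eta<1$. Suppose $|E\phi q(x)|\le B\|q\|$ for all polynomials $q$ of degree at most $d$. Put $n=(2B/\eta)^{C}$, with a suitable $C=C(d)$. There is a list of at most $n$ unit vectors such that, whenever $|u|\le1$ and

$$|\mathrm{Cov}(\phi,(u\cdot x)^j)|>\eta\quad\text{for some }j\le d,$$

some listed $v$ has $|u\cdot v|\ge1/n$. The list can be computed in $(2M)^C$ operations from the moments $Ex^\alpha$ and $E\phi x^\alpha$, $|\alpha|\le d$, given to within $(2BM/\eta)^{-C}$.

The number $n$ does not depend on $M$. The proof is in Appendix A.

### C. The Search for Theorem 1

Take a large constant $d$, and set $L=\epsilon^{-C}$, $\tau=c\epsilon/L^2$, and $p=\tau^{2k+3}$. Cut $\mathbb R^k$ into cubes $Q$ of side $\tau$, and $[-1,1]$ into at most $3/\tau$ intervals $I$ of length at most $\tau$. The *slices* of a matrix $A$ are the events

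$$\{Ax\in Q\}\qquad\text{and}\qquad\{Ax\in Q,\ y\in I\}.$$

Grow a tree of matrices from the root $A=0$. At a node $A$, take every slice $S$ with sample frequency at least $p/2$. Apply Lemma 1 to $\phi=1_S/P(S)$, with $\eta=1/d$ and $B=(C\log1/\tau)^d$, using sample moments. The children of $A$ are the matrices

$$A+wv^T,\qquad v\text{ listed},\quad w\in\tau^2\mathbb Z^k,\quad|w|\le1 .$$

Stop at depth $Cn^2\log(1/\tau)$.

The *candidates* are the $g_{A,b}$ with $A$ a node, $\|A\|\le2$, $\sigma$ arbitrary, $b\in\tau\mathbb Z^k$, and $|b|\le d+3$. Return the candidate with the least MRSS.

### D. The Search for Theorem 2

Run this search for each number of hinges from 0 to $K$. We describe it for $K$. Now $L,d,B,\eta$ are constants and $\tau=c\epsilon$. There is one tree for each $\sigma$ and each $\hat b\in(\tau/k)\mathbb Z^k$ with $|\hat b|\le2$. A node is a pair $(A,\delta)$, and the root is $(0,1)$.

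At a node, let $t$ consist of the last $K$ coordinates of $(Ax+\hat b)/\delta$. Cut each axis of $\mathbb R^K$ at the points $j/d$, $|j|\le d^2$, and call the resulting sets *$d$-boxes*. For each $d$-box $Q$, apply Lemma 1 to

$$\phi=1_{\{t\in Q\}}\qquad\text{and}\qquad\phi=1_{\{t\in Q\}}\,\frac{y-g_{A,\hat b}(x)}{L\delta}. \tag{3.2}$$

The children are $(A,\delta/2)$ and the pairs $(A+\delta wv^T,\delta)$, with $v$ listed, $w\in(2kn)^{-1}\mathbb Z^k$, and $|w|\le1$. Nodes with $\delta\le\tau$ or $\|A\|>2$ have no children. Stop at depth $C\log(1/\tau)$, and select among the candidates as before.

## IV. Classification and Deeper Networks

Breiman handles $J$ classes by regressing the class indicators on a common set of hinge functions. That model is a ReLU network with $J$ outputs. The search applies to every such network.

Fix a feedforward architecture of ReLU and linear units, of any depth, in which only the first layer sees $x$.

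*Theorem 3:* Let $y\in\mathbb R^J$ with $|y|\le1$, and use squared Euclidean loss. Theorem 1 holds for networks of the given architecture, with $C$ depending on the architecture and on $\gamma$. The fit is a network of the same architecture. The infima are over networks whose parameter vector has length at most $1/\epsilon$ when $x$ is scaled to mean zero and identity covariance.

## V. Conclusion

For a fixed number of hinges and a log-concave design, no response can hide a nearly optimal fit from a search that is polynomial in the dimension. The result is theoretical. Its constants come from compactness arguments, and the searches are not practical substitutes for the hinge finding algorithm. Three questions remain.

1) Theorem 1 is only quasi-polynomial in $1/\epsilon$. Can it be made polynomial without assuming separation?
2) What is the smallest possible power of $M$, as a function of $K$ and $\gamma$?
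3) If a large constant factor is acceptable in place of $1+\gamma$, can one hinge be fitted with a sample size linear in $M$?

## Appendix A
## Proofs

We use the following published facts.

**F1.** Log-concavity is preserved by affine maps, conditioning on convex sets, and weak limits. A real log-concave variable is constant or has a density. If $z$ is log-concave and $E|z|^2\le1$, then $Ee^{c|z|}\le C$ [2].

**F2.** Under any log-concave law, a polynomial $q$ of degree at most $d$ satisfies $\|q\|_{L^s}\le(C_ds)^d\|q\|$ for $s\ge2$. A nonzero affine $a$ satisfies $P(|a|\le s\|a\|)\le Cs$ for $s>0$ [4].

**F3.** A standard law on $\mathbb R^m$ satisfies $\mathrm{Var}(h)\le C\log(m+2)\,E|\nabla h|^2$, with $C$ absolute [18].

**F4.** A log-concave density on $\mathbb R^m$ with mean zero and identity covariance is at least $c_m$ on the ball of radius $c_m$ about the origin. Its one-dimensional marginal densities are at most 1 [20].

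**F5.** Weak convergence to a law with a density is uniform over convex sets [22]. If all the laws have log-concave densities, these converge uniformly on compact subsets of the interior of the limiting support [23].

*Proof of Lemma 1:* Define symmetric tensors $H_j(x)$, polynomial in $x$, by

$$\frac{e^{u\cdot x}}{Ee^{u\cdot x}}=\sum_{j\ge0}\frac{\langle H_j(x),u^{\otimes j}\rangle}{j!}.$$

(Liu and Li [19] also combine such polynomials with a Poincaré inequality.) For a symmetric tensor $S$ of order $j\ge1$, put $q_S=\langle S,H_j\rangle$. Then $Eq_S=0$ and $\partial_iq_S=jq_{S_i}$, where $S_i$ is the $i$th slice of $S$.

If $S$ is a tensor over a subspace $V$ of dimension $m$, then $q_S$ depends only on the projection of $x$ onto $V$. Applying F3 $j$ times gives

$$\|q_S\|\le C\log^{d/2}(m+2)\,\|S\|,\qquad j\le d.$$

Put $T_j=E\phi H_j$ and $T_j(u)=\langle T_j,u^{\otimes j}\rangle$. Let $T_j^V$ be the restriction of $T_j$ to $V$. Taking $S=T_j^V$, so that $\|S\|^2=E\phi q_S$, gives

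$$\|T_j^V\|\le CB\log^{d/2}(m+2). \tag{A.1}$$

Let $\eta'=c\eta$. The given moments determine symmetric tensors $\hat T_j$ with $\|\hat T_j-T_j\|\le\eta'$, and these also satisfy (A.1).

Start with $V=\mathbb R^M$. While $m=\dim V$ exceeds $m_0=(2B/\eta)^C$, do the following. Write each $\hat T_j^V$, $1\le j\le d$, as an $m\times m^{j-1}$ matrix. Replace $V$ by the span $V'$ of the left singular vectors with singular value above $m^{-1/4}$. By (A.1),

$$\dim V'\le CB^2m^{1/2}\log^d(m+2)\le m/2 .$$

Let $u\in V$ with $|u|\le1$, and let $u'$ be its projection onto $V'$. Changing one argument at a time gives $|\hat T_j(u)-\hat T_j(u')|\le dm^{-1/4}$. The dimension at least halves at each step, so these errors add up to at most $Cm_0^{-1/4}\le\eta'$. Thus, for the final $V$ and the projection $u_V$ of any $u$ with $|u|\le1$,

$$|T_j(u)|\le3\eta'+CB\log^{d/2}(m_0+2)\,|u_V|,\qquad1\le j\le d. \tag{A.2}$$

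The generating function gives

$$\mathrm{Cov}(\phi,(u\cdot x)^j)=\sum_{i=1}^j\binom ji T_i(u)\,E(u\cdot x)^{j-i}.$$

If the left side exceeds $\eta$ in absolute value, then some $|T_i(u)|\ge4\eta'$. By (A.2), $|u_V|\ge(2B/\eta)^{-C}$. An orthonormal basis of $V$ is the required list. □

Say that a probability law $\nu'$ *matches $\nu$ to order $d$* if $|\int(u\cdot z)^j\,d(\nu'-\nu)|\le1/d$ for all unit $u$ and all $j\le d$.

*Lemma 2:* Given $k$ and $0<\theta<1$, the following hold for all large $d$, all $m\le k$, and every standard $\nu$ on $\mathbb R^m$.

a) If $\nu'$ matches $\nu$ to order $d$, then $|\int_S(1,z)\,d(\nu'-\nu)|\le\theta$ for every convex Borel set $S$.

b) There is a probability law $\nu_0$ on $\{|z|\le d\}$ such that $\nu'\ge(1-\theta)\nu_0$ for every $\nu'$ that has a log-concave density and matches $\nu$ to order $d$.

*Proof:* Suppose one of the statements fails for laws $\nu_d$ along a sequence $d\to\infty$. By F1 we may assume that $m$ is fixed and that $\nu_d$ converges, with all its moments, to a standard $\nu$. This law has exponential tails, so its moments determine it. Hence any laws $\nu_d'$ matching $\nu_d$ to order $d$ also converge to $\nu$, with all moments.

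For a), apply F5 to both sequences, and to the measures obtained by weighting them with the positive and negative parts of each coordinate. The differences in a) tend to zero uniformly in $S$, a contradiction.

For b), choose a compact set in the interior of the support of $\nu$ with mass at least $1-\theta/2$. Let $\nu_0$ be $\nu$ conditioned on this set. For each large $d$ in the sequence, some $\nu_d'$ violates $\nu'_d\ge(1-\theta)\nu_0$. But by F5 the ratio of the density of $\nu_d'$ to that of $\nu$ tends to 1 uniformly on the set. □

The next lemma is the key step. Slices, $\tau$, and $p$ are as in Section III-C.

*Lemma 3:* Let $G:\mathbb R^k\to\mathbb R$ be $L$-Lipschitz, with $|G(0)|\le L$ and $L\ge1$. Suppose $G$ is affine on each of $H$ convex sets that partition $\mathbb R^k$. There is $d=d(k,H,\gamma)$ with the following property.

Let $\|W\|\le1$ and $\|W-A\|\le1$. Let $U$ be spanned by the right singular vectors of $W-A$ with singular value at least $\tau$. Suppose that

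$$|E[(u\cdot x)^j\mid S]-E(u\cdot x)^j|\le1/d \tag{A.3}$$

for all unit $u\in U$, all $j\le d$, and all slices $S$ of $A$ with $P(S)\ge p$. Then for some $b'$ with $|b'|\le d$,

$$\mathrm{PE}(G(Ax+b'))\le(1+\gamma)\,\mathrm{PE}(G(Wx))+CL^2\tau .$$

*Proof:* If $U=\{0\}$, take $b'=0$. Otherwise let $Z$ be the coordinates of $x$ in an orthonormal basis of $U$. Its law $\nu$ is standard. There is a matrix $\Gamma$ with $\|\Gamma\|\le1$ such that $(W-A)x-\Gamma Z$ has $L^2$ norm at most $C\tau$.

Let $\bar t$ be the center of the cube containing $Ax$, and $\bar y$ the center of the interval containing $y$. Replacing $y$ by $\bar y$, $Ax$ by $\bar t$, and $Wx$ by $\bar t+\Gamma Z$ changes each prediction error in the lemma by at most $CL^2\tau$.

Call a slice *heavy* if its probability is at least $p$. Let $\Lambda$ be the union of the slices $(Q,I)$ that are not heavy. At most $C\tau^{-2k-1}$ of these meet $\{|Ax|\le1/\tau\}$. With Chebyshev's inequality, this gives $P(\Lambda)\le C\tau^2$.

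Fix a heavy cube $Q$. Through (A.5), expectations and norms are conditional on $Ax\in Q$. Put

$$\mu=E\bar y,\qquad r=\bar y-\mu,\qquad D(z)=G(\bar t+\Gamma z)-\mu,\qquad\lambda=P(\Lambda\mid Ax\in Q).$$

Write $D$ also for $D(Z)$, and let $\beta=\gamma/6$. We claim that

$$|E\,rD|\le(\beta\|r\|+C\sqrt\lambda)\,\|D\|. \tag{A.4}$$

Take $\kappa=\beta^2/(2H^2)$. Use Lemma 2 with a $\theta\le\kappa/8$ to be chosen below. By (A.3), the law of $Z$ in every heavy slice matches $\nu$ to order $d$. The function $D$ is affine on each of at most $H$ convex pieces. Consider one piece $S$.

*First suppose $\nu(S)\le\kappa$.* Then $Z\in S$ has probability at most $2\kappa$ in every heavy slice $(Q,I)$. Since $r$ is constant on each such slice and $|r|\le2$, we have $E\,r^21_S\le2\kappa\|r\|^2+4\lambda$. Thus

$$|E\,rD1_S|\le(\sqrt{2\kappa}\,\|r\|+2\sqrt\lambda)\|D\| .$$

*Now suppose $\nu(S)>\kappa$.* Let $a$ be the affine function equal to $D$ on $S$. We may assume $a\ne0$. By F2, the slab $\{|a|\le c\kappa\|a\|_{L^2(\nu)}\}$ has $\nu$-measure at most $\kappa/4$. By Lemma 2a), the part of $S$ outside the slab has conditional probability at least $\kappa/2$. So the coefficients of $a$ are at most $C_\kappa\|D\|$, with $C_\kappa$ independent of $\theta$.

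Put $e=\int_Sa\,d\nu$. In each heavy slice $(Q,I)$, the mean of $D1_S$ is within $C_\kappa\theta\|D\|$ of $e$. Using $Er=0$, and the Schwarz inequality on $\Lambda$,

$$|E\,rD1_S|=|E\,r(D1_S-e)|\le C_\kappa(\theta\|r\|+\sqrt\lambda)\|D\| .$$

Choose $\theta\le\beta$ with $C_\kappa\theta\le\beta/H$. Summing over the pieces proves (A.4).

From (A.4),

$$\|r-D\|^2\ge(1-2\beta)(\|r\|^2+\|D\|^2)-C\lambda .$$

The law of $Z$ given $Ax\in Q$ has a log-concave density. So Lemma 2b) gives $\|D\|^2\ge(1-\beta)\int D(z)^2d\nu_0$, *with the same $\nu_0$ for every $Q$*. For constant $z$, $\|r-D(z)\|^2=\|r\|^2+D(z)^2$. Therefore

$$\|r-D\|^2\ge(1-3\beta)\int\|r-D(z)\|^2\,d\nu_0(z)-C\lambda . \tag{A.5}$$

Multiply by $P(Ax\in Q)$ and sum over the heavy cubes. The remaining cubes lie in $\Lambda$. For $|z|\le d$, the Schwarz inequality and F2 show that they contribute at most $CL^2\tau$ to $E(\bar y-G(\bar t+\Gamma z))^2$. Hence, unconditionally,

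$$E(\bar y-G(\bar t+\Gamma Z))^2\ge(1-\gamma/2)\int E(\bar y-G(\bar t+\Gamma z))^2d\nu_0(z)-CL^2\tau .$$

Take $b'=\Gamma z$ for a $z$ at which the integrand is at most its average. □

The next two lemmas remove the need for a bound on the coefficients.

*Lemma 4:* Let $\ell_1,\dots,\ell_K$ be $\rho$-separated under a log-concave law. For each $i$ there are two patterns of their signs that differ only in place $i$ and each have probability at least $\rho^{C_1}$. Here $C_1$ depends only on $K$.

*Proof:* Note that $\rho\le1/2$. After projecting and rescaling, $x$ has mean zero and identity covariance in $\mathbb R^m$, $m\le K$, and each $\ell_j$ has unit gradient.

Let $\Omega$ be the set where $|x|\le C/\rho$ and the density is at least $c\rho^{m+1}$. For suitable constants, $\Omega$ is convex, has probability at least $1-\rho/4$, and contains a ball of radius $c$ about the origin (F4).

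By F4, $\Omega$ has a point on each side of $\{\ell_i=0\}$ at distance at least $\rho/4$ from it. Take the convex hull of the central ball with the point on the side away from the origin. This shows that $\Omega$ contains a ball of radius $s=c\rho^2$ centered on the hyperplane. Let $\mathcal D$ be the concentric disc of radius $s/2$ in the hyperplane.

For $j\ne i$, write $\ell_j=\alpha\ell_i+a$ with $\nabla a\perp\nabla\ell_i$. If $\|a\|\le1/2$, then $|\alpha|\ge1/2$, and separation gives

$$\rho\le P(|\ell_i|\le2|a|)\le P(|\ell_i|\le\rho/4)+P(|a|\ge\rho/8)\le\rho/2+64\|a\|^2/\rho^2 .$$

So in all cases $\|a\|\ge c\rho^2$. Also $\|a\|\le C\rho^{-3}\sup_{\mathcal D}|a|$, because $|\nabla a|\le(2/s)\sup_{\mathcal D}|a|$ and $\mathcal D\subset\Omega$. Thus $\sup_{\mathcal D}|\ell_j|\ge c\rho^5$.

An affine function on a disc is below a small enough fixed multiple of its supremum, in absolute value, on at most a fraction $1/(2K)$ of the disc. Hence some point of $\mathcal D$ has $|\ell_j|\ge c\rho^5$ for all $j\ne i$. A ball of radius $c\rho^5$ about this point lies in $\Omega$, is bisected by $\{\ell_i=0\}$, and meets no other hinge. Each half has probability at least $c\rho^{6m+1}$. □

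*Lemma 5:* Assume (3.1), and let $\mathrm{Err}$ be either PE or MRSS. If $g\in H_K$ has $\mathrm{Err}(g)\le1$, there is $\tilde g\in H_K$ with $\mathrm{Err}(\tilde g)\le\mathrm{Err}(g)+2\epsilon$ whose affine functions all have norm at most $\epsilon^{-C}$.

*Proof:* We merge nearly coincident hinges into jumps, which also appear as limits of networks in [7]. Let $s_i=1$ where $\ell_i\ge0$, and $s_i=-1$ elsewhere. These signs define at most $2^K$ cells.

Fix a large $C_2$. Among the numbers $\epsilon^{C_2^j}$, $0\le j\le2^K$, there is a $\rho$ such that no cell has probability in $[\rho^{C_2},\rho)$. Call a cell *large* if its probability is at least $\rho$. The union $X$ of the other cells has $P(X)\le2^K\rho^{C_2}$.

The mean square of $g$, in the population or the sample respectively, is at most 4. By Chebyshev's inequality and (3.1), $|g|\le4/\sqrt\rho$ on a part of each large cell having probability at least $\rho/2$. By F2, the affine function that equals $g$ on a large cell has norm at most $C\rho^{-2}$.

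Set aside the hinges whose sign is the same on all large cells. Put two of the others in the same group if their signs agree on all large cells, or disagree on all of them. Choose a representative $i$ from each group. The representatives are $\rho$-separated, and off $X$,

$$g=J_0+\sum_is_iJ_i$$

for affine functions $J_i$.

Take $C_2$ large enough that $P(X)<\rho^{C_1}$. Then each of the two patterns in Lemma 4 contains a large cell. Subtracting the two affine expressions for $g$ gives $\|J_i\|\le C\rho^{-2}$. The same bound follows for $J_0$.

If a group has one member, $s_iJ_i$ is already a hinge function, and we keep it. Otherwise rescale $\ell_i$ to have norm $\rho^{-2C_2}$, and replace $s_iJ_i$ by

$$\tfrac12\left(|\ell_i+J_i|-|\ell_i-J_i|\right).$$

This uses two hinges and is at most $|J_i|$ in absolute value. It equals $s_iJ_i$ unless $|\ell_i|<|J_i|$. By F2 and Chebyshev's inequality, that event has probability at most $C\rho^{C_2}$.

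The resulting $\tilde g$ is in $H_K$ and has $L^4$ norm at most $C\rho^{-2}$. It equals $g$ outside a set $X'$ of probability at most $C\rho^{C_2}$. For large $C_2$,

$$E[(y-\tilde g)^21_{X'}]\le C\rho^{C_2/2-4}\le\epsilon .$$

The set $X'$ is a disjoint union of boundedly many polyhedra on which $\tilde g$ is affine. By (3.1), the corresponding sample average is at most $2\epsilon$. □

*Proof of Theorem 1:* By (3.1), PE and MRSS differ by at most $\epsilon$ for every sum whose coefficients are at most $\epsilon^{-C}$. This includes all candidates. By Lemma 5, it is therefore enough to prove the following. For each $g^*=g_{W,b}$ with $\|W\|\le1$ and $|b|\le1$, some candidate has PE at most $(1+\gamma)\mathrm{PE}(g^*)+C\epsilon$.

By (3.1), the search examines every slice of probability at least $p$, and only slices of probability at least $p/4$. For these, Hölder's inequality and F2 with $s=\log(4/p)$ give

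$$|E(q\mid S)|\le P(S)^{-1/s}\|q\|_{L^s}\le(C\log1/\tau)^d\|q\| .$$

So Lemma 1 applies, with $n\le(\log1/\tau)^C$.

We follow one path down the tree, keeping $\Theta=W-A$ of norm at most 1. If (A.3) holds at the current node, apply Lemma 3 to $G(t)=L\Phi_\sigma(t+b)$. Rounding $b+b'$ to the grid costs another $CL^2\tau$ and gives the required candidate.

If (A.3) fails, Lemma 1 gives a listed $v$ and a unit $u\in U$ with $|u\cdot v|\ge1/n$. Let $a=\Theta v$. Round its coordinates toward zero to get $w\in\tau^2\mathbb Z^k$, and put $e=a-w$. Move to the child $A+wv^T$. The new error $\Theta'=\Theta(I-vv^T)+ev^T$ satisfies

$$\Theta'\Theta'^T=\Theta\Theta^T-aa^T+ee^T. \tag{A.6}$$

Since $|e|\le|a|$, we still have $\|\Theta'\|\le1$.

Put $\Sigma=\Theta\Theta^T+\tau^2I$. If $\Theta$ has singular values $\lambda_i$ and right singular vectors $u_i$, then

$$a^T\Sigma^{-1}a=\sum_i\frac{\lambda_i^2}{\lambda_i^2+\tau^2}(u_i\cdot v)^2\ge\frac1{2n^2}.$$

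Also $\Sigma-aa^T\succeq\tau^2I$ and $|e|^2\le k\tau^4$. So for small $\tau$,

$$\frac{\det\Sigma'}{\det\Sigma}\le\Big(1-\frac1{2n^2}\Big)(1+k\tau^2)\le1-\frac1{4n^2}.$$

The determinant starts at no more than $2^k$ and is never below $\tau^{2k}$. Thus (A.3) holds at some node within $Cn^2\log(1/\tau)$ steps. □

For Theorem 2, define for $t\in\mathbb R^K$ and $z\in\mathbb R^{K+1}$

$$F(t,z)=z_0+\sum_{i=1}^K\sigma_i\left(|t_i+z_i|-|t_i|\right).$$

This extends continuously to $t\in[-\infty,\infty]^K$, and $|F|\le\sqrt k\,|z|$.

*Lemma 6:* Given $K,\rho,\gamma,B$, there is $d$ with the following property. Let $(t,z)$ be log-concave, possibly degenerate, with $E|z|^2\le8$ and $\mathrm{tr}\,\mathrm{Cov}(z)\ge1/8$. Let the variables $t_i+z_i$ be $\rho$-separated, and let $\|r\|\le B$. Suppose that

$$|\mathrm{Cov}(\phi,(u\cdot z)^j)|\le d^{-2K-1} \tag{A.7}$$

for all unit $u$, all $j\le d$, and all $\phi=1_{\{t\in Q\}}$ or $r1_{\{t\in Q\}}$ with $Q$ a $d$-box. Then for some constant $z^*$ with $|z^*|\le d$,

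$$\|r-F(t,z^*)\|^2\le(1+\gamma)\|r-F(t,z)\|^2 .$$

*Proof:* Suppose there are counterexamples with $d\to\infty$. We pass to subsequences freely, and fix $\sigma$. Let $z',z''$ be independent copies of $z$, independent of $(r,t)$.

There are $O(d^{2K})$ boxes. So (A.7) implies that $\mathrm{Cov}(\psi(t),q(z))$ and $\mathrm{Cov}(r\psi(t),q(z))$ tend to zero for every polynomial $q$ and every continuous $\psi$ on $[-\infty,\infty]^K$.

Polynomials approximate every continuous function of polynomial growth in the supremum norm with weight $e^{-c|z|}$. Indeed, a signed measure with an exponential moment that annihilates all polynomials has a vanishing Fourier transform. Using a partition of unity in $t$, we can therefore approximate $F$ and $F^2$ in this norm by finite sums of products $\psi(t)q(z)$. Taking $c$ small and using F1, we get

$$\|r-F(t,z)\|^2-\|r-F(t,z')\|^2\to0 .$$

Suppose the second term stays away from zero. Since $P(|z'|\le d)\to1$, averaging over $z'$ produces an admissible $z^*$ for large $d$. So along a subsequence the second term tends to zero, and

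$$\|F(t,z')-F(t,z'')\|\to0. \tag{A.8}$$

We may assume that each $i\ge1$ is either *long*, meaning $\|t_i\|\to\infty$, or *short*, meaning $\|t_i\|$ is bounded. Take a joint weak limit of $z$, the short $t_i$, and the long $t_i/\|t_i\|$. The limit is log-concave, and all moments converge.

For long $i$, the limit of $t_i/\|t_i\|$ has norm 1 and is also the limit of $(t_i+z_i)/\|t_i\|$. By separation it is not constant, so it has no atoms. Thus $t_i$ converges in law to $s_i\cdot\infty$, where the $s_i$ are the signs of $\rho$-separated variables.

From now on $(t,z)$ denotes the limit. By the vanishing covariances, $z$ is independent of $t$. By (A.8), for almost every $t$ the function $F(t,\cdot)$ is constant on the convex support of $z$. We show that $z$ is constant, which contradicts the bound on its covariance.

Suppose $z_i$ is not constant for some short $i$. By independence $t_i+z_i$ has no atoms, so it takes each sign with probability at least $\rho$. For a set of $t$ of positive probability, the hyperplane $\{z_i=-t_i\}$ then cuts the relative interior of the support of $z$.

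The kink of $F(t,\cdot)$ along this hyperplane must be cancelled by another short $j$, with $z_j$ not constant, that has the same hyperplane there. This means that $z_j-\alpha z_i$ is constant for some $\alpha\ne0$, and that $(t_j+z_j)-\alpha(t_i+z_i)$ vanishes with positive probability. By F1 it vanishes almost surely, contrary to separation.

So the short $z_i$ are constant. It follows that $z_0+\sum_{\rm long}\sigma_is_iz_i$ is constant for each sign pattern $s$ of positive probability. Subtracting the two patterns given by Lemma 4 shows that each long $z_i$ is constant. Then so is $z_0$. □

*Proof of Theorem 2:* Fix $g^*\in H_K^\rho$. We may assume $\|f-g^*\|\le1$, so that $\|g^*\|\le2$. By F2, the affine pieces of $g^*$ on the cells given by Lemma 4 have bounded norm. Subtracting them bounds each $\|\ell_i\|$. So $g^*=g_{W,b}$ with $L$ constant, $\|W\|\le1$, and $|b|\le1$.

Use the tree with the correct $\sigma$ and with $|b-\hat b|\le\tau$. We follow a path on which $\Theta=W-A$ has $\|\Theta\|\le\delta$. Along it, $\|g_{A,\hat b}-g^*\|\le C(\delta+\tau)$. So if $\delta\le\tau$ or $\delta\le c\gamma\|f-g^*\|$, then $g_{A,\hat b}$ is good enough, and we stop. Otherwise, if $\|\Theta\|\le\delta/2$, we halve $\delta$.

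In the remaining case, put

$$z=\frac{\Theta x+b-\hat b}{\delta},\qquad r=\frac{f-g_{A,\hat b}}{L\delta}.$$

Then $r-F(t,z)=(f-g^*)/(L\delta)$. Hence $\|r\|$ is at most a constant $B$, and all the hypotheses of Lemma 6 other than (A.7) hold. If (A.7) holds too, then

$$\|f-g_{A,\hat b+\delta z^*}\|^2\le(1+\gamma)\|f-g^*\|^2,$$

and we stop.

Suppose (A.7) fails for $u$. Put $u'=\Theta^Tu/\delta$, so that $|u'|\le1$ and $u\cdot z-u'\cdot x$ is a constant of size at most 1. By the binomial theorem, $|\mathrm{Cov}(\phi,(u'\cdot x)^j)|>\eta$ for some $j\le d$, where $\eta$ is a constant.

Replacing $f$ by $y$ in $r$ does not change $E\phi q(x)$. So Lemma 1 applies to the variables (3.2), and it lists a $v$ with $|\Theta v|\ge\delta/n$. Round $\Theta v/\delta$ toward zero to get $w$, and move to $(A+\delta wv^T,\delta)$. As in (A.6), $\|\Theta\|^2$ falls by at least $3\delta^2/(4n^2)$.

There are thus at most $n^2+1$ such moves between halvings, and the path stops within $C\log(1/\tau)$ steps. Rounding the intercept gives a candidate at an extra cost of $C\tau$. Finally, $\mathrm{PE}(g)-\|f-g\|^2$ does not depend on $g$. So by (3.1), selecting on MRSS loses at most $2\epsilon$. □

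*Proof of Theorem 3:* Let $k$ be the width of the first layer. Each competing network is $G(Wx)$ with $\|W\|\le1$. The Lipschitz constant of $G$ and $|G(0)|$ are at most $L=\epsilon^{-C}$. The activation patterns divide $\mathbb R^k$ into boundedly many polyhedra on which $G$ is affine. Replacing $G(t)$ by $G(t+b')$ changes only the first-layer intercepts.

Slice $y$ by cubes, and take $p=\tau^{2k+J+2}$. Inequality (A.5) holds for each output with the same $\nu_0$. Adding these inequalities gives Lemma 3 for $J$ outputs. In the candidate list, let the remaining network parameters range over a grid of mesh $\epsilon^C$, which has $\epsilon^{-C}$ points. The proof of Theorem 1 now applies, without Lemma 5. □

## Appendix B
## Sampling and Computational Aspects

*Bounding the response.* Clip $y$ at $\pm\epsilon^{-2}$. The mean square change is at most $\epsilon^4$. With probability at least $1-2\epsilon^2$, its sample version is at most $\epsilon^2$ and $E_Ny^2\le2$. All root mean square errors then move by at most $\epsilon$, and the conclusions of the theorems by at most $C\epsilon$. Now multiply the clipped response by $\epsilon^2$ and ask for accuracy $\epsilon^5$. This changes only the constants $C$.

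*The bound (3.1).* First use coordinates in which $x$ has mean zero and identity covariance. The sets $S$ form a class of VC dimension at most $CM$. The maximal inequality for VC classes [24, Ths. 2.6.7 and 2.14.1] gives, for each monomial $q$,

$$E\sup_S|(E_N-E)[1_Sq]|\le C\|q\|\sqrt{M/N}.$$

There are at most $(2M)^C$ monomials, each of norm at most $C$. By Markov's inequality, (3.1) holds with probability at least $1-\epsilon$ once $N\ge(M/\epsilon)^C$.

The procedure standardizes $x$ by its sample mean and covariance. On the event (3.1), the result has a standard law. The family of sets $S$ is affine invariant, so (3.1) holds in the new coordinates with $\zeta$ multiplied by at most $(2M)^C$.

*Operation counts.* We count real arithmetic operations, and charge polynomial cost for a singular value decomposition. At a node where the hypothesis of Lemma 1 fails, the dimension in its proof may fail to halve. The routine then returns an empty list. Each node, with its candidates, costs at most $N^C$.

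In Section III-C a node has at most $4/p$ slices to examine, and so at most $\tau^{-C}$ children. The depth is at most $(\log1/\tau)^C$. The tree therefore has at most $\exp((\log1/\epsilon)^C)$ nodes. In Section III-D there are at most $\tau^{-C}$ trees, each with bounded branching and depth $C\log(1/\tau)$. They have at most $\epsilon^{-C}$ nodes in all.
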